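# Minimax Eigenspace Testing for High-dimensional Covariance Matrices with Unspecified Weak Spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Yang and Han showed that equality of the spike eigenspace to a given subspace can be tested whether or not the spikes exceed the Baik–Ben Arous–Péché threshold. We determine how far this universality extends when the given $k$-dimensional subspace is only hypothesized to lie inside the spike eigenspace, which may have $\ell$ further dimensions. We assume $N$ Gaussian observations in dimension $n$, with $n/N\to c\in(0,\infty)$, $k+\ell=o(N)$, and spikes in a known interval $[a,b]$ with $0<a<\sqrt c$. Separation is measured by the sum of squared sines of the principal angles. Up to a factor $N^{o(1)}$, the minimax separation is $\sqrt{k/N}$ when $\ell\ll\log N$, and
$$m^{1-\omega}\big\{(m/N)^{\omega/2}+(k/N)^{1/2}\big\},\qquad m=\min(k,\ell),$$
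when $\ell\gg\log N$. The exponent $\omega\in(0,1)$ is a harmonic measure, equal to $\frac4\pi\arctan\sqrt{a/\sqrt c}$ if $b\ge\sqrt c$. The lower bounds hold even if the number of spikes is known.

**MSC:** Primary 62H15, 62C20; secondary 60B20, 62H25.

**Keywords:** Spiked covariance matrix, eigenspaces, minimax testing, generalized linear spectral statistics.

## 1. Introduction

A basic question in principal component and factor analysis is whether prescribed directions belong to the signal space. Its usual setting is the spiked model
$$\Sigma=I+A,\qquad A=\sum_{i=1}^r d_iv_iv_i^\top,\qquad Z=\sum_{i=1}^r v_iv_i^\top, \tag{1}$$
with orthonormal $v_i\in\mathbb R^n$ and $d_i>0$. When $n/N\to c$, a spike $d_i<\sqrt c$ produces no outlier of the sample covariance matrix $S_n$, and the leading sample eigenvectors do not align with $v_i$ [3, 14]. We call such spikes *weak*.

Most eigenspace tests are built from sample eigenvectors. They therefore need a small effective dimension [17] or spikes above the threshold [4]. Hu, Yang and Han [8] removed this restriction. They proved that the generalized linear spectral statistic (GLSS) $\operatorname{tr}f(S_n)B$ has Gaussian fluctuations on the scale $\sqrt{\operatorname{rank}(B)/N}$. From this theory they derived a test of $Z=Z_0$ that is calibrated for any $r=o(N)$ spikes bounded away from zero and infinity. Wang, Yang and Han [20] extended it to elliptical data, and also tested whether a given vector is a spike eigenvector.

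In these hypotheses the given subspace is invariant under $\Sigma$. An investigator who can name only some signal directions has a different hypothesis, because a direction in the signal space may mix many eigenvectors. The purpose of this paper is to find the price of the unnamed spikes. For a given orthogonal projection $Z_0$ of rank $k$, and $r\le k+\ell$, we study
$$H_0:\ \mathcal D=0\quad\text{vs}\quad H_1:\ \mathcal D\ge\rho,\qquad\text{where }\ \mathcal D=\|(I-Z)Z_0\|_F^2 . \tag{2}$$
For $\ell=0$ the null hypothesis is that of [8]. The rate $\sqrt{k/N}$ in this case is of the familiar Frobenius-norm type (compare [5]) and serves as our benchmark. For $\ell>0$ and weak spikes, we know of no earlier separation rate.

Four lines of work supply ideas used here. Firstly, Kong and Valiant [9, 10] estimated covariance functionals by combining unbiased polynomial estimators with polynomial approximation. Their bounds lose a factor $j^{O(j)}$ at degree $j$, whereas we need the exact exponential growth in $j$. Secondly, the duality between approximation and moment-matching priors goes back to [11], and [15] used complex analysis to compute the resulting exponents in population recovery. Thirdly, likelihood ratios for a fixed number of weak spikes were found in [12, 13] through spherical integrals. Our prior is suggested by the Gaussian representation of such integrals [7]. Lastly, weak nuisance components also govern the rates of sparsity testing [6].

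Our contributions, for Gaussian data with $o(N)$ spikes in a known interval $[a,b]$, $0<a<\sqrt c$, are as follows.

- We find the minimax separation in (2), up to $N^{o(1)}$, for $\ell\ll\log N$ and for $\ell\gg\log N$. For a single direction it changes from $N^{-1/2}$ to $N^{-\omega/2}$ between these ranges.
- We identify two obstructions. Weak spikes can imitate a component outside the signal space. When $\ell<k$, the affected directions can in addition be hidden inside the given subspace.
- We construct matching tests. They first split $Z_0$ in a data-dependent way and then apply a different polynomial to each part.

Section 2 states the main results and Section 3 describes the tests. The proofs are in the supplementary Sections A–D below.

**Notations.** The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\lambda_j(\cdot)$ is the $j$-th largest eigenvalue. Total variation distance is denoted by TV, and $x_n\ll y_n$ means $x_n/y_n\to0$. Constants $C$ may change from line to line. They may depend on $a,b,c$, the level $\alpha$ and a fixed accuracy $\varepsilon$, but not on $k,\ell,\Sigma$. Bounds are asserted for large $n$, and $O_{\mathbb P}$ is uniform in $\Sigma$.

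## 2. Minimax Results for Eigenspace Inclusion

### 2.1. Some preliminary results

Put $\lambda_\pm=(1\pm\sqrt c)^2$ and $\psi(t)=(1+t)(1+c/t)$. The function $\psi$ maps the disk $\{|t|<\sqrt c\}$ conformally onto $\widehat{\mathbb C}\setminus[\lambda_-,\lambda_+]$, and $\psi(0)=\infty$.

For Gaussian data with $\Sigma=I$, the extreme nonzero eigenvalues of $S_n$ converge in probability to $\lambda_\pm$. Its spectral distribution converges to the Marchenko–Pastur law $F^c$ [2], which satisfies
$$c\int\frac{dF^c(x)}{\psi(d)-x}=\frac d{1+d},\qquad 0<d<\sqrt c . \tag{3}$$

**Definition 2.1.** Let $\omega$ be the probability that planar Brownian motion started at $0$ reaches the circle $|t|=\sqrt c$ before the segment $[a,b]$.

For $0<a<\min(b,\sqrt c)$ we have $0<\omega<1$. If $b\ge\sqrt c$, the map $u=\sqrt c(a-t)/(c-at)$ sends the slit disk to the unit disk minus $(-1,0]$. There the harmonic measure of the circle is $\frac4\pi\operatorname{Re}\arctan\sqrt u$. Hence
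$$\omega=\frac4\pi\arctan\sqrt{a/\sqrt c}\qquad\text{for } b\ge\sqrt c. \tag{4}$$

### 2.2. Main theoretical results

**Assumption 2.1.** The columns $y_1,\dots,y_N$ of $Y$ are independent $\mathcal N(0,\Sigma)$ vectors, $S_n=YY^\top/N$, and $n/N\to c\in(0,\infty)$.

**Assumption 2.2.** The matrix $\Sigma$ ranges over all matrices (1) with $r\le k+\ell$ and $d_i\in[a,b]$. The constants satisfy $0<a<\min(b,\sqrt c)$. The integers $k=k_n\ge1$ and $\ell=\ell_n\ge0$ satisfy $k+\ell=o(N)$. The values $a,b,\ell$ are known.

Fix $\alpha\in(0,1)$. The *minimax separation* $\rho_n^*$ is the infimum of those $\rho$ for which some test of (2) has maximal type I error plus maximal type II error at most $\alpha$. Throughout,
$$m=\min(k,\ell),\qquad \delta=\sqrt{k/N}.$$

**Theorem 2.2** [$\ell$ is at most $\log N$]. *Suppose that Assumptions 2.1 and 2.2 hold and $\ell\le\log N$. Then*
$$C^{-1}\delta\le\rho_n^*\le C^{\ell+1}\delta .$$
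*In particular, $\rho_n^*\asymp\delta$ for bounded $\ell$, and $\rho_n^*=N^{o(1)}\delta$ for $\ell\ll\log N$.*

**Theorem 2.3** [$\ell$ is much larger than $\log N$]. *Suppose that Assumptions 2.1 and 2.2 hold and $\ell\gg\log N$. Then*
$$\rho_n^*=N^{o(1)}\,m^{1-\omega}\left\{\Big(\frac mN\Big)^{\omega/2}+\Big(\frac kN\Big)^{1/2}\right\}. \tag{5}$$

**Remark 2.1.** In the lower bounds, $\Sigma$ has exactly $k+\ell$ spikes, all weak, and its spectrum has the same distribution under both hypotheses. The hypotheses differ only in the position of the eigenvectors relative to $Z_0$. Since $\mathcal D=k-\operatorname{tr}ZZ_0$, the lower bounds also apply to estimation of the overlap $\operatorname{tr}ZZ_0$.

**Remark 2.2.** The polynomial loss in (5) is due to weak spikes. If instead $\sqrt c\le a<b$, the model is contained in the model with any lower endpoint $a'<\sqrt c$. By (4), $\omega\to1$ as $a'\uparrow\sqrt c$. Proposition 2 below then gives $\rho_n^*\le N^{o(1)}\delta$ for every $\ell=o(N)$.

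**Remark 2.3.** We do not determine the $N^{o(1)}$ factors, nor the exponent in the window $\ell\asymp\log N$.

### 2.3. Two explicit examples

**Example 1.** Let $k=1$ and $b\ge\sqrt c$. Then $\mathcal D$ is the squared distance from a given unit vector to the signal space. We have $\rho_n^*=N^{-1/2+o(1)}$ for $\ell\ll\log N$, but
$$\rho_n^*=N^{-\frac2\pi\arctan\sqrt{a/\sqrt c}+o(1)}\qquad\text{for }\log N\ll\ell\ll N.$$
For $c=1$ and $a=0.1$ this is about $N^{-0.195}$.

**Example 2.** Let $k\asymp N^\kappa$ and $\ell\asymp N^\lambda$ with $0\le\kappa<1$ and $0<\lambda<1$. Then (5) has three phases.

| Range | $\lim\log\rho_n^*/\log N$ |
|---|---|
| $\lambda\ge\kappa$ | $\kappa-\omega(1+\kappa)/2$ |
| $\lambda<\kappa$ and $1-\kappa\ge\omega(1-\lambda)$ | $\lambda-\omega(1+\lambda)/2$ |
| $\lambda<\kappa$ and $1-\kappa<\omega(1-\lambda)$ | $(1-\omega)\lambda-(1-\kappa)/2$ |

Each value strictly exceeds the exponent $-(1-\kappa)/2$ of the GLSS scale.

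## 3. Construction of the Tests

### 3.1. Polynomials and their unbiased estimators

Let $\mathcal L=\{|t|\le\sqrt c\}\cup[0,b]$, let $\mathcal L_\eta$ be its closed $\eta$-neighborhood, and put $\|p\|_\eta=\max_{\mathcal L_\eta}|p|$. The following polynomials make $p(A)$ close to $I-Z$.

**Lemma 3.1.** *For every $\varepsilon>0$ there are $\eta,C>0$ with the following property. For each $M\ge1$, some real polynomial $p_M$ of degree at most $C\log(2M)$ satisfies*
$$p_M(0)=1,\qquad \max_{[a,b]}|p_M|\le CM^{-\omega+\varepsilon},\qquad \|p_M\|_\eta\le CM^{1-\omega+\varepsilon}.$$

A polynomial $\varphi$ in the entries of $A$ is a sum of multilinear forms evaluated at $(A,\dots,A)$. Replace the arguments by $y_{i_1}y_{i_1}^\top-I,\ y_{i_2}y_{i_2}^\top-I,\dots$ and average over distinct indices. This gives an unbiased U-statistic $\widehat\varphi$.

**Proposition 1.** *Suppose that Assumptions 2.1 and 2.2 hold. Fix $\eta>0$ and $\eta_0\in(0,1/4)$ with $c<(1-4\eta_0)(\sqrt c+\eta)^2$. Let $\varphi$ be real of degree $O(\log N)$, and compute $\widehat\varphi$ from $N'\ge(1-4\eta_0)N$ of the observations.*

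*(i) If $\varphi(A)=\operatorname{tr}Hp(A)$, then $\operatorname{Var}\widehat\varphi\le C\|p\|_\eta^2\|H\|_F^2/N$.*

*(ii) If $\varphi(A)=\operatorname{tr}(HAM_1A\cdots M_{j-1}A)$ with $\|M_i\|\le1$, then $\operatorname{Var}\widehat\varphi\le C^j\|H\|_F^2/N$.*

### 3.2. Methodology and theoretical results

Choose coordinates in which $Z_0=\operatorname{diag}(I_k,0)$, and write
$$A=\begin{pmatrix}A_{11}&F^\top\\ F&A_{22}\end{pmatrix}.$$
We pad blocks with zeros when they multiply $n\times n$ matrices. Fix $\varepsilon\in(0,\omega)$, and take $\eta,\eta_0$ as above. Set aside four pilot samples of size $\lfloor\eta_0N\rfloor$, with sample covariance matrices $S^{(1)},\dots,S^{(4)}$. Let $\widehat F_i$ be the lower left block of $S^{(i)}$, and $\widehat A_{11}$ the upper left block of $S^{(1)}-I$.

**Step 1.** Put $\widehat Q=(\widehat F_1^\top\widehat F_2+\widehat F_2^\top\widehat F_1)/2$. Reject if $\lambda_k(\widehat A_{11})<3a/4$, or if $m<k$ and $\lambda_{m+1}(\widehat Q)>C_1\delta$. Otherwise let $B_1$ project onto $m$ leading eigenvectors of $\widehat Q$, and put $B_2=I_k-B_1$.

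**Step 2.** Let $p^{(1)}=p_{\sqrt{Nm}}$ and $p^{(2)}=p_m$. From the remaining observations, compute the U-statistics $T_j$ of
$$A\mapsto\operatorname{tr}\big(\widehat F_3B_j\widehat F_4^\top\,p^{(j)}(A)\big),\qquad j=1,2.$$
Reject if $T_1+T_2>C_2\bar\rho$, where
$$\bar\rho=m(Nm)^{-(\omega-\varepsilon)/2}+m^{1-\omega+\varepsilon}\delta .$$

**Proposition 2.** *Suppose that Assumptions 2.1 and 2.2 hold and $\ell\ge1$. For suitable $C_1,C_2,C$, this test has total error at most $\alpha$ when $\rho\ge C\bar\rho$.*

Letting $\varepsilon\downarrow0$ gives the upper bound in (5). For Theorem 2.2, Step 2 is replaced by a moment-fitting step described in Section C.2.

**Remark 3.1.** When $\ell\ge k$, a single GLSS with a data-dependent test function attains the exponent in (5). Indeed, the U-statistic of $\operatorname{tr}Z_0p_{\sqrt{Nk}}(A)$ estimates $\mathcal D$ with root mean square error at most $Ck(Nk)^{-(\omega-\varepsilon)/2}$. Conditioning on the sufficient statistic $S_n$ does not increase this error and gives $\operatorname{tr}\Psi(S_n)Z_0$, with $\Psi$ orthogonally equivariant. Thus $\Psi(S_n)=\widehat f(S_n)$ for a function $\widehat f$ determined by the sample eigenvalues.

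## Supplementary Material

## A. Approximation Lemmas

**Lemma A.1.** *Let $\Omega$ be an open disk centered at $0$, or the complement in $\widehat{\mathbb C}$ of a nondegenerate compact real interval. Let $K\subset\Omega$ be a bounded nondegenerate real interval, closed in $\Omega$, and let $x_0\in\Omega\setminus K$ be real or $\infty$. Let $h$ be the harmonic measure of $\partial\Omega$ in $\Omega\setminus K$, extended by $0$ on $K$. For each $M\ge2$ there is an analytic function $g$ on $\Omega$, real on the real axis, with*
$$|g|\le CM^{h}\ \text{ on }\Omega,\qquad g(x_0)\ge\tfrac12M^{h(x_0)}.$$

*Proof.* The part of the extended real axis in $\Omega\setminus K$ consists of at most two gaps. Let $\tilde h$ be a harmonic conjugate of $h$ on the upper half of $\Omega$. Since $h$ is symmetric under conjugation, $\tilde h$ is constant on each gap. Normalize it to vanish on the gap containing $x_0$. Choose $T\in[\log M,\log M+C]$ such that $T\tilde h\in\pi\mathbb Z$ on the other gap, if there is one.

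The function $g=\cosh(T(h+i\tilde h))$ is real on the gaps and on the interior of $K$, and $|g|\le e^{Th}$. Extend it by Schwarz reflection. The endpoints of $K$ in $\Omega$ are removable singularities because $g$ is bounded. ∎

We use the Bernstein–Walsh theorem [16, 19] in the following form. Suppose $f$ is analytic and $|f|\le1$ on a fixed neighborhood of a compact set with connected complement. Then $f$ is within $Ce^{-j/C}$ of a polynomial of degree $j$ on that set, where $C$ depends only on the two sets.

*Proof of Lemma 3.1.* We may assume $\varepsilon<\omega/2$. Take $\tau>\sqrt c$, with $\tau<b$ if $b>\sqrt c$. Apply Lemma A.1 with $\Omega=\{|t|<\tau\}$, $K=[a,b]\cap\Omega$ and $x_0=0$. Brownian motion almost surely misses the point $\sqrt c$, and it crosses a circle immediately after reaching it. Hence $h(0)\ge\omega-\varepsilon$ for $\tau$ close to $\sqrt c$.

If $b\le\sqrt c$, put $\tilde g=g$. Otherwise fix $\tau_1\in(\sqrt c,\tau)$ and a small closed disk $D\subset\{\sqrt c<|t|<\tau\}$, centered at $\tau_1$, on which $h\le\varepsilon$. Let $\gamma$ be the part of the circle $|\zeta|=\tau_1$ outside $D$, and put
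$$\tilde g(t)=\frac1{2\pi i}\int_\gamma\frac{g(\zeta)}{\zeta-t}\,d\zeta .$$
Closing $\gamma$ by the outer arc of $\partial D$ gives $\tilde g=g+O(M^\varepsilon)$ on $[0,\tau_1]$. Closing it by the inner arc gives $\tilde g=O(M^\varepsilon)$ on $[\tau_1,b]$.

In both cases, $\tilde g$ is analytic and $O(M)$ on a fixed neighborhood of $\mathcal L$. It is $O(M^\varepsilon)$ on $[a,b]$, and $\tilde g(0)\ge M^{\omega-\varepsilon}/3$ for large $M$. The set $\mathcal L_\eta$ is star-shaped. So for small $\eta$ there is a polynomial $P$ of degree $O(\log M)$ within $1$ of $\tilde g$ on $\mathcal L_\eta$. By symmetry $P$ can be taken real. Then $P/P(0)$ has the required properties with $2\varepsilon$ in place of $\varepsilon$. For bounded $M$, take $p_M=1$. ∎

The lower bounds use a dual statement.

**Lemma A.2.** *For every $\varepsilon>0$ there are disjoint compact intervals $\mathcal E=[\lambda_--\eta,\lambda_++\eta]$, $\eta>0$, and $\mathcal I\subset\psi\big((a,\min(b,\sqrt c))\big)$ with the following property. For each $M\ge2$ there is a real rational function*
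$$R(x)=R_\infty+\sum_{i=1}^J\frac{w_i}{z_i-x},\qquad z_i\in\mathcal I,\quad J\le C\log M,$$
*such that*
$$\sum_i|w_i|\le C,\qquad C^{-1}M^{-\omega-\varepsilon}\le R_\infty\le C,\qquad \max_{\mathcal E\cup\{0\}}|R|\le C/M .$$

*Proof.* By conformal invariance, with probability $1-\omega$ Brownian motion from $\infty$ hits an interior point of $\psi([a,\min(b,\sqrt c)])$ before $[\lambda_-,\lambda_+]$. Up to that time, such a path stays at positive distance from $[\lambda_-,\lambda_+]$. We can therefore choose $\mathcal I$ and $\eta$ so that Lemma A.1, with $\Omega=\widehat{\mathbb C}\setminus\mathcal I$, $K=\mathcal E$ and $x_0=\infty$, has $h(\infty)\ge1-\omega-\varepsilon$.

Let $\chi$ map $\Omega$ conformally onto the unit disk, with $\chi(0)=0$ and $\chi(\infty)>0$. By uniqueness, $\chi$ is real on the real axis. The function $R_0=g\chi/M$ is $O(1)$ on $\Omega$ and $O(1/M)$ on $\mathcal E\cup\{0\}$, and $R_0(\infty)\ge C^{-1}M^{-\omega-\varepsilon}$. Shrinking Cauchy's contour to $\mathcal I$ gives
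$$R_0(x)=R_0(\infty)+\int_{\mathcal I}\frac{v(z)}{z-x}\,dz,\qquad v\text{ real},\quad|v|\le C.$$

Uniformly in $x\in\mathcal E\cup\{0\}$, the function $z\mapsto(z-x)^{-1}$ is within $1/M$ on $\mathcal I$ of a polynomial of degree $j=O(\log M)$. By Carathéodory's theorem, each of $v_+dz$ and $v_-dz$ shares its moments of orders $0,\dots,j$ with a positive measure on at most $j+1$ points of $\mathcal I$. Substituting these measures changes $R_0$ by $O(1/M)$ on $\mathcal E\cup\{0\}$. ∎

## B. Proof of Proposition 1

Let $W$ be a centered complex symmetric Gaussian matrix with
$$\mathbb EW_{ij}W_{uv}=0,\qquad \mathbb EW_{ij}\overline{W_{uv}}=\mathbb I_{\{i=u,\,j=v\}}+\mathbb I_{\{i=v,\,j=u\}}.$$

**Lemma B.1.** *If $\|M_i\|\le\mu$ and $\|M_i\|_F^2\le\Lambda$ for $1\le i<q$, then*
$$\mathbb E|\operatorname{tr}(M_0WM_1W\cdots M_{q-1}W)|^2\le2q\|M_0\|_F^2\prod_{i=1}^{q-1}(\Lambda+2i\mu^2).$$

*Proof.* The trace has $2q$ index slots. The factors $W$ pair these slots, and the factors $M_i$ form a second perfect matching $\mathfrak m$. Together the two matchings form one cycle.

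A term in Wick's formula is a bijection from the slots of the conjugate trace to those of the trace that preserves the $W$-pairs. It carries the second matching of the conjugate trace to a perfect matching $\mathfrak m'$. Each $\mathfrak m'$ arises at most $2q$ times, because a permutation preserving both matchings of a cycle is determined by the image of one slot.

If $\mathfrak m\cup\mathfrak m'$ has $s$ cycles, the term is a product of $s$ traces. Each trace contains at least two of the matrices $M_i,\overline{M_i}$, possibly transposed. Bound two factors of each trace in Frobenius norm and the others in spectral norm, using the Frobenius norm for $M_0$ and $\overline{M_0}$. The term is then at most $\|M_0\|_F^2\Lambda^{s-1}\mu^{2(q-s)}$ in modulus.

Finally, $\sum_{\mathfrak m'}x^s=x(x+2)\cdots(x+2q-2)$, by induction on $q$ after choosing the partner of one slot. Take $x=\Lambda/\mu^2$. ∎

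Write $\varphi(A+E)=\sum_q\varphi_q(E,\dots,E)$ with $\varphi_q$ symmetric and $q$-linear, and put $E_i=y_iy_i^\top-\Sigma$. Then $\widehat\varphi$ is the sum over $q$ of the averages of $\varphi_q(E_{i_1},\dots,E_{i_q})$ over distinct indices. Terms with different index sets are orthogonal.

The matrix $\widetilde W=\Sigma^{1/2}W\Sigma^{1/2}$ has the same covariance as $E_i$. Wick's formula gives $\mathbb E|\varphi_q(\widetilde W,\dots,\widetilde W)|^2=q!\,\mathbb E\varphi_q(E_1,\dots,E_q)^2$. Since $q=O(\log N)$,
$$\operatorname{Var}\widehat\varphi=\sum_{q\ge1}\binom{N'}q^{-1}\mathbb E\varphi_q(E_1,\dots,E_q)^2\le2\sum_{q\ge1}(N')^{-q}\,\mathbb E|\varphi_q(\widetilde W,\dots,\widetilde W)|^2. \tag{6}$$

(i) With $G(t)=(t-A)^{-1}$, we have
$$\varphi_q(\widetilde W,\dots,\widetilde W)=\frac1{2\pi i}\oint_{\partial\mathcal L_\eta}p(t)\operatorname{tr}\big(HG(\widetilde WG)^q\big)\,dt .$$
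Apply Lemma B.1 with $M_0=\Sigma^{1/2}GHG\Sigma^{1/2}$ and $M_i=\Sigma^{1/2}G\Sigma^{1/2}$. On the contour, $\|M_0\|_F\le C\|H\|_F$ and $\|M_i\|\le C$. Since $M_i$ equals $1/t$ on $\ker A$,
$$\|M_i\|_F^2\le n(\sqrt c+\eta)^{-2}+Cr .$$
Hence $\Lambda+2q\mu^2\le\theta N'$ for a fixed $\theta<1$. By Minkowski's inequality, (6) is at most $C\|p\|_\eta^2\|H\|_F^2N^{-1}\sum_qq\theta^{q-1}$.

(ii) Here $\varphi_q(\widetilde W,\dots,\widetilde W)$ is a sum of $\binom jq$ traces. In each, scale the matrices between consecutive $W$'s to spectral norm at most one, except for the matrix containing $H$. Lemma B.1 with $\mu=1$ and $\Lambda=n$ bounds its second moment by $C^j\|H\|_F^2(n+2q)^{q-1}$. Now use (6) and $n+2q\le CN'$. ∎

## C. Proofs of the Upper Bounds

### C.1. Proof of Proposition 2

*Deterministic facts.* The first $k$ columns of $(I-Z)A=0$ give $(I-Z)\binom{I_k}{0}A_{11}=-(I-Z)F$. Consequently
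$$\|(I-Z)F\|_F^2\ge a^2\mathcal D/4\qquad\text{if }A_{11}\succeq(a/2)I_k. \tag{7}$$
Under $H_0$ we have $A_{11}\succeq aI_k$ and $(I-Z)F=0$. In that case $F=(Z-Z_0)F$, so $\operatorname{rank}F\le m$.

*Step 1.* Let $V,V'$ be fixed $n\times k$ matrices of norm at most one. The covariance bound for the Gaussian vector $(V^\top y,V'^\top y)\in\mathbb R^{2k}$ [18] gives $\mathbb E\|V^\top(S^{(i)}-\Sigma)V'\|\le C\delta$. Also $\|\widehat F_i\|\le\|S^{(i)}\|=O_{\mathbb P}(1)$. Write
$$\widehat F_1^\top\widehat F_2-F^\top F=\widehat F_1^\top(\widehat F_2-F)+(\widehat F_1-F)^\top F,$$
and condition on $\widehat F_1$ in the first term. For large $C_1$, the event
$$\mathcal A=\big\{\|\widehat A_{11}-A_{11}\|\le C_1\delta,\ \ \|\widehat Q-F^\top F\|\le C_1\delta\big\}$$
has probability at least $1-\alpha/4$.

Since $\delta\to0$, Step 1 does not reject a true null hypothesis on $\mathcal A$. For any $\Sigma$, if $\mathcal A$ occurs and Step 1 does not reject, then
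$$A_{11}\succeq(a/2)I_k,\qquad\|FB_2\|^2\le2C_1\delta. \tag{8}$$
From now on, condition on the first two pilot samples in this situation.

*Step 2.* Put $k_j=\operatorname{rank}B_j$, so $\|\widehat F_3B_j\widehat F_4^\top\|_F=O_{\mathbb P}(\sqrt{k_j})$. Apply Proposition 1(i) conditionally on all pilot samples. Then replace $\widehat F_3$ and $\widehat F_4$ by $F$, one at a time.

Each replacement costs a term $\operatorname{tr}H(S^{(i)}-\Sigma)$. Here $H$ is independent of $S^{(i)}$, has rank at most $k_j$, and has norm $O_{\mathbb P}(\|p^{(j)}\|_\eta)$. The conditional variance of the term is at most $C\|H\|_F^2/N$. Thus
$$T_j=\|(I-Z)FB_j\|_F^2+O\Big(\max_{[a,b]}|p^{(j)}|\Big)\|ZFB_j\|_F^2+O_{\mathbb P}\Big(\|p^{(j)}\|_\eta\sqrt{k_j/N}\Big). \tag{9}$$

We have $\|ZFB_1\|_F^2\le b^2m$. If $B_2\ne0$, then $m=\ell$, and (8) gives
$$\|ZFB_2\|_F^2\le\|Z(I-Z_0)\|_F^2\,\|FB_2\|^2=(r-k+\mathcal D)\|FB_2\|^2\le2C_1(m+\mathcal D)\delta .$$
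Inserting the bounds of Lemma 3.1 into (9) yields
$$T_1+T_2=\|(I-Z)F\|_F^2+O(\delta\mathcal D)+O_{\mathbb P}(\bar\rho).$$
Under $H_0$ this is $O_{\mathbb P}(\bar\rho)$. By (7) and (8), it is always at least $a^2\mathcal D/8-O_{\mathbb P}(\bar\rho)$. Choosing $C_2$ and then $C$ large makes each error probability at most $\alpha/2$. ∎

### C.2. Proof of the upper bound in Theorem 2.2

Run Step 1, and condition on (8) as before. Consider the Schur complement $A_s=A_{22}-FA_{11}^{-1}F^\top$, which satisfies $0\preceq A_s\preceq bI$. We have
$$A=L\operatorname{diag}(A_{11},A_s)L^\top,\qquad L=\begin{pmatrix}I&0\\FA_{11}^{-1}&I\end{pmatrix},\qquad\|L\|\le1+2b/a .$$
Hence $A_s$ has rank at most $\ell$. By the min-max principle, its nonzero eigenvalues lie in $[a',b]$, where $a'=a(1+2b/a)^{-2}$.

Let $\Pi$ project onto $\ker A_s$. The kernel of $A$ consists of the vectors $(-A_{11}^{-1}F^\top x,\,x)$ with $x\in\ker A_s$. So $\Pi F=0$ under $H_0$. In general, let the columns of $\binom{V_1}{V_2}$ be an orthonormal basis of $\ker A$. Then $V_1=-A_{11}^{-1}F^\top\Pi V_2$, and
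$$\mathcal D=\|V_1\|_F^2\le4a^{-2}\big(\|\Pi FB_1\|_F^2+\|FB_2\|_F^2\big). \tag{10}$$

By (9) with the constant polynomial $1$, the statistic $\operatorname{tr}\widehat F_3B_2\widehat F_4^\top$ estimates $\|FB_2\|_F^2$ within $O_{\mathbb P}(\delta)$. Under $H_0$ this quantity is at most $2C_1\ell\delta$. We reject if the statistic exceeds $C(\ell+1)\delta$.

For the other term in (10), define a positive measure $\nu$ by $\int f\,d\nu=\operatorname{tr}(B_1F^\top f(A_s)F)$. Then $\nu(\{0\})=\|\Pi FB_1\|_F^2$. For $j\le2\ell$, replacing $A_{11}^{-1}$ by $\widehat A_{11}^{-1}$ changes the $j$-th moment of $\nu$ by at most $C^{\ell+1}\delta$. The modified moment is a sum of $2^j$ traces of the form in Proposition 1(ii), each of degree at most $2j+2$ and with $\|H\|_F\le C^j\sqrt\ell$. By Chebyshev's inequality, the U-statistics estimate all moments of orders $0,\dots,2\ell$ within $e_n=C^{\ell+1}\delta$, with probability at least $1-\alpha/8$.

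We also reject unless these estimates are within $e_n$ of the moments of a nonnegative measure $\nu'$ on at most $\ell$ points $t_i\in[a',b]$. Under $H_0$, $\nu$ itself is such a measure. Conversely, if $\nu'$ exists, then
$$\nu(\{0\})\le\int\prod_i(1-t/t_i)^2\,d(\nu-\nu')(t)\le2e_n(1+1/a')^{2\ell}.$$
So, outside an event of probability $\alpha/2$, a true null hypothesis is accepted, and by (10) acceptance implies $\mathcal D\le C^{\ell+1}\delta$. ∎

## D. Proofs of the Lower Bounds

We draw $\Sigma$ from a single prior and then choose the hypothesized subspace in two different ways. A final rotation returns this subspace to $Z_0$.

### D.1. A prior with an almost Gaussian posterior

**Lemma D.1.** *Let $\mathcal E,\mathcal I$ be as in Lemma A.2, let $r=o(N)$, and let $z_1,\dots,z_r\in\mathcal I$. There is a prior on $U=(u_1,\dots,u_r)\in\mathbb R^{n\times r}$ under which $\|U\|<1$ and $\Sigma=(I-UU^\top)^{-1}$ has exactly $r$ spikes, all weak and in $[a,b]$. Moreover, there is a set $\mathcal Y$ of data matrices, of probability $1-o(1)$, such that uniformly for $Y\in\mathcal Y$:*

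*(i) the spectrum of $S_n$ lies in $\mathcal E\cup\{0\}$;*

*(ii) the posterior of $U$ is within $o(1)$ in total variation of*
$$\Gamma_Y=\bigotimes_{i=1}^r\mathcal N\big(0,\ N^{-1}(z_i-S_n)^{-1}\big).$$

*Proof.* Choose $a<d_-<d_+<\min(b,\sqrt c)$ with $\mathcal I\subset\psi((d_-,d_+))$, and put $h_\pm=d_\pm/(1+d_\pm)$. Let $\mathcal U$ be the set on which all eigenvalues of $U^\top U$ lie in $[h_-,h_+]$. On $\mathcal U$ the spikes of $\Sigma$ lie in $[d_-,d_+]$. Take the prior density proportional to
$$\mathbb I_{\mathcal U}(U)\det(I-UU^\top)^{-N/2}\exp\Big(-\frac N2\sum_iz_i\|u_i\|^2\Big).$$
The determinant cancels the one in the likelihood. The joint density is therefore proportional to
$$\mathbb I_{\mathcal U}(U)\exp\Big(-\frac12\|Y\|_F^2-\frac N2\sum_iu_i^\top(z_i-S_n)u_i\Big). \tag{11}$$

By (3), there is $\eta'>0$ such that $c\int(z-x)^{-1}dF^c(x)\in[h_-+2\eta',h_+-2\eta']$ for all $z\in\mathcal I$. Let $\mathcal Y$ be the set on which (i) holds and
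$$N^{-1}\operatorname{tr}(z-S_n)^{-1}\in[h_-+\eta',\,h_+-\eta']\qquad\text{for all }z\in\mathcal I.$$

We first show that $\mathbb P(\mathcal Y\mid U)\to1$ uniformly on $\mathcal U$. Write $Y=\Sigma^{1/2}G$ and $S^0=GG^\top/N$, with $G$ standard Gaussian. The matrix $G^\top\Sigma G-G^\top G$ is positive semidefinite of rank $o(N)$. Hence the nonzero eigenvalues of $S_n$ are at least $\lambda_--o_{\mathbb P}(1)$, and the spectral distribution of $S_n$ tends to $F^c$.

For the upper edge, write $z=\lambda_++\eta=\psi(d)$ with $0<d<\sqrt c$. On the event $\|S^0\|<z$, the inequality $\|S_n\|<z$ is equivalent to $z\|U^\top(z-S^0)^{-1}U\|<1$. The law of $S^0$ is rotation invariant. Concentration on the sphere, a $1/4$-net of size $9^r$ in the range of $U$, and (3) give
$$z\|U^\top(z-S^0)^{-1}U\|\le\frac{zd}{c(1+d)}\,h_++o_{\mathbb P}(1)=\Big(1+\frac dc\Big)\frac{d_+}{1+d_+}+o_{\mathbb P}(1).$$
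The limit is less than one because $dd_+<c$. This proves (i) with probability tending to one. The trace condition follows from weak convergence and equicontinuity in $z\in\mathcal I$.

For $Y\in\mathcal Y$, (11) shows that the posterior is $\Gamma_Y$ conditioned on $\mathcal U$. Under $\Gamma_Y$, the matrix $\mathbb EU^\top U$ is diagonal with entries in $[h_-+\eta',h_+-\eta']$. For each unit vector $v$, the vector $Uv$ is Gaussian with covariance at most $(C/N)I$. Bernstein's inequality and a net give
$$\Gamma_Y(\mathcal U^c)\le\Gamma_Y\big(\|U^\top U-\mathbb EU^\top U\|>\eta'\big)\le2\cdot9^re^{-N/C}=o(1).$$
This proves (ii). ∎

### D.2. Hiding a subspace

For $s\in[0,\infty)^n$ and $1\le k'\le k\le n$, define a law $\mathbb Q_s$ on $n\times k$ matrices $X$ as follows. Draw a uniformly random orthogonal projection $P$ of rank $k'$ on $\mathbb R^k$. Given $P$, draw independent rows $x_j\sim\mathcal N(0,I+s_jP)$.

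**Lemma D.2.** *(i) For all $s^0,s^1$, we have $\mathrm{TV}(\mathbb Q_{s^0},\mathbb Q_{s^1})\le\sqrt{nk'}\,\|s^1-s^0\|_\infty$.*

*(ii) There are absolute constants $c_0\in(0,1)$ and $C$ with the following property. If $\sigma=c_0\sqrt{k/n}$ and $s^0,s^1\in[0,\sigma]^n$, then*
$$\mathrm{TV}(\mathbb Q_{s^0},\mathbb Q_{s^1})\le Ck'\Delta,\qquad\text{where }\ \Delta=\|s^1-s^0\|_\infty/\sigma .$$

*Proof.* Interpolate linearly from $s^0$ to $s^1$, and denote derivatives along the path by a dot. The total variation distance is at most the supremum of the square root of the Fisher information. If $P$ is revealed, this information is $\frac{k'}2\sum_j\dot s_j^2/(1+s_j)^2$. This proves (i).

For (ii), put $\beta=\operatorname{diag}(s_j/(1+s_j))$, so that $\|\beta\|\le\sigma$ and $\|\dot\beta\|\le\sigma\Delta$. Define
$$Q=X^\top\beta X-(\operatorname{tr}\beta)I,\qquad\dot Q=X^\top\dot\beta X-(\operatorname{tr}\dot\beta)I .$$
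The posterior of $P$ has density proportional to $\exp(\frac12\operatorname{tr}PQ)$. Write $\langle\cdot\rangle$ for its expectation, and $\mathcal K$ for its covariance operator on symmetric matrices. Up to an additive constant, the score is $\Phi/2$, where $\Phi(X)=\operatorname{tr}\langle P\rangle\dot Q$. We must show that $\operatorname{Var}\Phi\le Ck'^2\Delta^2$.

*Posterior bounds.* Call $X$ good if $k\ge4$ and $\|Q\|\le k/32$. We claim that for good $X$,
$$\|\langle P\rangle\|\le2k'/k,\qquad\|\mathcal K\|\le128k'/k^2. \tag{12}$$

Diagonalize $Q=\operatorname{diag}(q_i)$. By sign symmetry, $\langle P\rangle=\operatorname{diag}(\pi_i)$. An infinitesimal rotation in the $(i,j)$-plane changes $P_{ij}$ at rate $P_{jj}-P_{ii}$, and changes $\frac12\operatorname{tr}PQ$ at rate $(q_i-q_j)P_{ij}$. Integration by parts gives
$$\pi_i-\pi_j=(q_i-q_j)\langle P_{ij}^2\rangle .$$
Summing over $j$ and using $P^2=P$, we get $k\pi_i-k'\le2\|Q\|\pi_i$. This proves the first bound.

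For the second bound, lift the posterior to $SO(k)$ with the Frobenius metric, whose Ricci curvature is $(k-2)/4\ge k/8$. The Hessian of $\frac12\operatorname{tr}PQ$ has norm at most $2\|Q\|\le k/16$. The Bakry–Émery criterion says that $\mathrm{Ric}+\mathrm{Hess}\,V\ge\kappa>0$ implies a Poincaré inequality with constant $1/\kappa$ for the density $e^{-V}$ (see [1] for this and the curvature). The gradient of $\operatorname{tr}PH$ has norm at most $2\|PH\|_F$. So for symmetric $H$, its posterior variance is at most
$$\frac{64}k\operatorname{tr}\big(\langle P\rangle H^2\big)\le\frac{128k'}{k^2}\|H\|_F^2 .$$
This proves (12). For every $X$, we also have the trivial bounds $\|\langle P\rangle\|_F\le\sqrt{k'}$ and $\|\mathcal K\|\le k'$.

*Variance of the score.* The function $\Phi$ is invariant under right rotations of $X$, so we may compute its variance with the true $P$ fixed. Then $X=G+\operatorname{diag}(\sqrt{1+s_j}-1)GP$ with $G$ standard Gaussian, and $\|X-G\|\le\sigma\|G\|$. For $u\ge1$, Bernstein's inequality and a net in $\mathbb R^k$ show that, with probability at least $1-Ce^{-ku}$,
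$$\|X\|^2\le Cun,\qquad\|Q\|\le Cu(\sigma\sqrt{nk}+\sigma^2n)\le Cc_0uk,\qquad\|\dot Q\|\le Cu\Delta k .$$
For small $c_0$, the matrix $X$ thus fails to be good with probability at most $Ce^{-k}$.

Differentiation gives $\nabla\Phi=2\dot\beta X\langle P\rangle+\beta X\mathcal K[\dot Q]$. By (12) and the trivial bounds,
$$\|\nabla\Phi\|_F\le C\sigma\|X\|\frac{k'}{\sqrt k}\Big(\Delta+\frac{\|\dot Q\|}k\Big)\big(1+k^2\,\mathbb I_{\{X\text{ not good}\}}\big).$$
The Gaussian matrix $X$ has covariance at most $2I$. The Gaussian Poincaré inequality and the Cauchy–Schwarz inequality now give
$$\operatorname{Var}\Phi\le2\mathbb E\|\nabla\Phi\|_F^2\le C\frac{\sigma^2n}k\,k'^2\Delta^2\big(1+k^4e^{-k/2}\big)\le Ck'^2\Delta^2 .$$
This proves (ii). ∎

### D.3. The two hypotheses

Take $R$ from Lemma A.2, a number $\vartheta\in(0,1]$, and an integer $1\le k'\le k$ with $k'J\le\ell$. Fix $z_0\in\mathcal I$. Apply Lemma D.1 with $r=k+\ell$ and the following columns:

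- $u_{0,j}$ with parameter $z_0$, for $j\le k$;
- $u_{i,j}$ with parameter $z_i$, for $1\le i\le J$ and $j\le k'$;
- $\ell-k'J$ further columns with parameter $z_0$.

Put $w_i^1=\max(w_i,0)$ and $w_i^0=\max(-w_i,0)$. Let $g_j$ be independent standard Gaussian vectors, independent of $(U,Y)$. Under hypothesis $\iota\in\{0,1\}$, let $\Xi$ have columns
$$\xi_j=u_{0,j}+\mathbb I_{\{j\le k'\}}\sqrt\vartheta\Big(\sum_{i=1}^J\sqrt{w_i^\iota}\,u_{i,j}+\iota\sqrt{R_\infty/N}\,g_j\Big),\qquad j\le k .$$
Let $B$ be the orthogonal projection onto their span. It has rank $k$ almost surely.

*Separation.* The spike eigenspace is the range of $U$, so $(I-Z)B=0$ when $\iota=0$. When $\iota=1$, the variable $\|(I-Z)\Xi\|_F^2$ is distributed as $\vartheta R_\infty N^{-1}\chi^2_{k'(n-r)}$. Also $\|\Xi\|\le C$ with probability $1-o(1)$. Since $B\succeq\Xi\Xi^\top/\|\Xi\|^2$,
$$\|(I-Z)B\|_F^2\ge C^{-1}\vartheta k'R_\infty\qquad\text{with probability }1-o(1). \tag{13}$$

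*Indistinguishability.* The law of $Y$ does not depend on $\iota$. At a cost of $o(1)$ in total variation, fix $Y\in\mathcal Y$ and replace the posterior of $U$ by $\Gamma_Y$. The columns of $\sqrt N(z_0-S_n)^{1/2}\Xi$ are then independent and Gaussian, and the last $k-k'$ are standard. In an eigenbasis of $S_n$, with eigenvalues $\lambda_j$, the first $k'$ have covariance $I+\operatorname{diag}(s^\iota)$, where
$$s_j^\iota=\vartheta(z_0-\lambda_j)\Big(\iota R_\infty+\sum_i\frac{w_i^\iota}{z_i-\lambda_j}\Big).$$
Thus $s_j^1-s_j^0=\vartheta(z_0-\lambda_j)R(\lambda_j)$. By Lemma A.2, for some $C_3\ge1$,
$$0\le s_j^\iota\le C_3\vartheta,\qquad\|s^1-s^0\|_\infty\le C_3\vartheta/M. \tag{14}$$

Multiplying $\Xi$ on the right by an independent Haar orthogonal matrix does not change $B$. It gives the whitened matrix the law $\mathbb Q_{s^\iota}$. Hence the two laws of $(Y,B)$ are within $\epsilon_n+o(1)$ in total variation, where
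$$\epsilon_n=\sup_{Y\in\mathcal Y}\mathrm{TV}(\mathbb Q_{s^0},\mathbb Q_{s^1}).$$

*Return to a fixed subspace.* Choose an orthogonal matrix $O$, measurable in $B$, with $OBO^\top=Z_0$. Given $U$ and the $g_j$, the matrix $OY$ is a Gaussian sample with covariance $O\Sigma O^\top$. This covariance satisfies Assumption 2.2, and its value of $\mathcal D$ is $\|(I-Z)B\|_F^2$.

We have therefore constructed two priors for problem (2). By (13), every test has total error at least $1-\epsilon_n-o(1)$ when $\rho=C^{-1}\vartheta k'R_\infty$. Consequently
$$\epsilon_n\le(1-\alpha)/2\quad\Longrightarrow\quad\rho_n^*\ge C^{-1}\vartheta k'R_\infty. \tag{15}$$

### D.4. Choice of the parameters

Below, $C_4$ is a large constant chosen so that $\epsilon_n\le(1-\alpha)/2$.

*Lower bound in Theorem 2.2.* Take $k'=k$, $\vartheta=1$ and $M=C_4\sqrt{nk}$. In place of the function of Lemma A.2, use the constant $R\equiv1/M$. It has $J=0$ and satisfies (14). Lemma D.2(i) and (15) give $\rho_n^*\ge C^{-1}\delta$.

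*Lower bound in Theorem 2.3.* Both choices of $M$ below are $O(N)$, so $J\le C_5\log N$. Put
$$k'=\min\big\{k,\ \lfloor\ell/(C_5\log N)\rfloor\big\}.$$
Since $\ell\gg\log N$, we have $k'\ge1$ and $m/(C\log N)\le k'\le m$.

First take $\vartheta=1$ and $M=C_4\sqrt{nk'}$. Lemma D.2(i), (14) and (15) give
$$\rho_n^*\ge C^{-1}k'(Nk')^{-(\omega+\varepsilon)/2}.$$

Next take $\vartheta=c_0\sqrt{k/n}/C_3$ and $M=C_4k'$. By (14), Lemma D.2(ii) applies with $\Delta\le1/M$. Then (15) gives
$$\rho_n^*\ge C^{-1}\delta\,(k')^{1-\omega-\varepsilon}.$$

Since $\varepsilon>0$ is arbitrary, these bounds give the two terms of (5). Together with Section C, this proves Theorems 2.2 and 2.3. ∎
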